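# A Short Proof of the Boosting Property for Model-Shared Subspace Boosting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yan, Tešić and Smith showed that model-shared subspace boosting (MSSBoost), run on $N$ examples and $L$ labels with base models of edge $\lambda$, reaches a joint logistic loss of at most $S_0L$ within $2N^4L^4/(\lambda^2S_0^2)$ rounds. Typical proofs of such results estimate the decrease of the loss through its gradient, and then compare the gradient with the loss. In this paper, we give a proof that needs no such comparison and no curvature bound. The exponentiated loss minus one is a polynomial with nonnegative coefficients and no constant term. One application of the AM–GM inequality shows that it shrinks by a factor $1-\lambda^2/(2L)$ in every round. The original theorem follows with its exact constant, and the dependence on $1/S_0$ improves from quadratic to logarithmic.

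**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-label classification, boosting, logistic loss, weak learnability

## 1. INTRODUCTION

In multi-label classification, one example may carry several labels, and training a separate ensemble for each label is costly. The MSSBoost algorithm of Yan, Tešić and Smith [13] reduces this cost by letting all labels share the same base models. Its main guarantee [13, Theorem 3] is the *boosting property*: if every candidate model is slightly better than chance on its own label, then the joint logistic loss falls below any target in polynomially many rounds.

The argument sketched in [13] has several stages. It bounds the loss of each example, deduces a comparison between weights and losses, estimates the first and second derivatives, applies Taylor's theorem, and counts rounds. The analysis of AdaBoost [6, 10] is much shorter, because its weights *are* its losses, so each round multiplies the loss by a fixed factor below one. However, logistic weights are bounded while logistic losses are not, and that argument does not carry over directly.

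In this paper, we show that it does carry over if we track the *odds of making at least one mistake* in place of the loss. A three-line lemma converts AdaBoost's one-step inequality into a contraction of these odds. The proof is self-contained and treats large and small losses alike.

Section 2 fixes the notation, and Section 3 proves the lemma. Section 4 describes the algorithm and proves the boosting property. Section 5 compares the proof with earlier work. Section 6 uses a synthetic example to delimit the scope of the theorem, and Section 7 concludes.

## 2. PRELIMINARIES

We are given examples $\mathbf{x}_1,\dots,\mathbf{x}_N$ with labels $y_{il}\in\{-1,+1\}$ for $l=1,\dots,L$, and we write $n=NL$. Each label has a real-valued *decision function* $F_l$. A *base model* is a function $h$ with $|h(\cdot)|\le1$. Define

$$a_{il}=e^{-y_{il}F_l(\mathbf{x}_i)},\qquad w_{il}=\frac{a_{il}}{1+a_{il}}=\frac1{1+e^{y_{il}F_l(\mathbf{x}_i)}},\qquad C=\sum_{i,l}\log_2(1+a_{il}).$$

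The $w_{il}$ are the *example weights*, and $C$ is the *joint loss*. We use base 2 so that the initial loss is $NL$, as in [13]. The natural-logarithm loss is smaller and has the same minimizers, so our upper bounds cover it too.

A base model $h$ satisfies *weak learnability* with edge $\lambda>0$ for the label $l$ if

$$\sum_i w_{il}\,y_{il}\,h(\mathbf{x}_i)\ \ge\ \lambda\sum_i w_{il}.\tag{1}$$

Since $|h|\le1$, this forces $\lambda\le1$.

## 3. THE ODDS OF A MISTAKE

Suppose that each entry $y_{il}$ is guessed independently by the logistic model, so that the guess is wrong with probability $w_{il}$. All guesses are then right with probability $2^{-C}$, and the odds of at least one mistake are $2^C-1$. This motivates the following definition.

**DEFINITION 1.** *The odds polynomial of a vector $a\in[0,\infty)^n$ is*

$$\Phi(a)=\prod_{j=1}^n(1+a_j)-1 .$$

Thus $\Phi(a)=2^C-1$ for $a=(a_{il})$, and minimizing $C$ is the same as minimizing $\Phi$.

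**LEMMA 1.** *Let $a,b\in[0,\infty)^n$ and $0<\rho\le1$. If*

$$\sum_j\frac{b_j}{1+a_j}\ \le\ \rho\sum_j\frac{a_j}{1+a_j},$$

*then $\Phi(b)\le\rho\,\Phi(a)$.*

PROOF: By hypothesis, the $n$ positive numbers $(1+b_j/\rho)/(1+a_j)$ have sum at most $n$. By AM–GM their product is at most 1, that is, $\Phi(b/\rho)\le\Phi(a)$. Since $\Phi$ has nonnegative coefficients and no constant term, $\Phi(b)\le\rho\,\Phi(b/\rho)\le\rho\,\Phi(a)$. □

## 4. MODEL-SHARED SUBSPACE BOOSTING

### 4.1 Model Description

Algorithm 1 restates MSSBoost [13, Algorithm 2]. Its candidates are trained on bootstrap samples and random feature subspaces, but the analysis uses only (1) and $|h|\le1$.

**Algorithm 1** MSSBoost.

1. Start from $F_1=\dots=F_L=0$ and a pool $h_1,\dots,h_L$, where $h_k$ is trained on the label $k$.
2. In each round:
   - (a) choose a model $h$ in the pool and real numbers $\alpha_1,\dots,\alpha_L$ minimizing the joint loss of $(F_l+\alpha_lh)_{l=1}^L$;
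   - (b) set $F_l\leftarrow F_l+\alpha_lh$ for every $l$;
   - (c) exchange $h$ for a fresh candidate trained on the same label.

We call the update $F_k\leftarrow F_k+\lambda h_k$, with the other labels unchanged, the *trial step* for the label $k$. Each trial step is one of the options in step 2(a).

**Remark:** The proof uses only that the chosen update has a joint loss no larger than that of each trial step. It therefore covers larger pools as well. If the minimum in step 2(a) is not attained, any update with this property may be taken.

### 4.2 Analysis of Learning Properties

Let $C^t$ be the joint loss after $t$ rounds. We first show that the odds contract.

**THEOREM 1.** *Suppose that in every round each candidate $h_k$ satisfies (1) for the label $k$. Then for all $t\ge0$,*

$$2^{C^t}-1\ \le\ \Big(1-\frac{\lambda^2}{2L}\Big)^{t}\,(2^{n}-1).$$

PROOF: Fix a round and let $\rho=1-\lambda^2/(2L)$. Put $W_l=\sum_iw_{il}$ and $W=\sum_lW_l$, and pick a label $k$ with $W_k\ge W/L$. Let $u_i=y_{ik}h_k(\mathbf{x}_i)\in[-1,1]$. The trial step for $k$ changes $a$ into $b$, where $b_{ik}=a_{ik}e^{-\lambda u_i}$ and $b_{il}=a_{il}$ for $l\ne k$.

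By convexity, $e^{-\lambda u}\le\cosh\lambda-u\sinh\lambda$ on $[-1,1]$. Together with (1), this gives AdaBoost's one-step inequality,

$$\sum_iw_{ik}e^{-\lambda u_i}\ \le\ (\cosh\lambda-\lambda\sinh\lambda)\,W_k\ \le\ \Big(1-\frac{\lambda^2}2\Big)W_k,\tag{2}$$

where we used $\cosh\lambda-\lambda\sinh\lambda=1-\int_0^\lambda s\cosh s\,ds$. Adding the unchanged labels,

$$\sum_{i,l}\frac{b_{il}}{1+a_{il}}\ \le\ W-\frac{\lambda^2}{2}W_k\ \le\ \rho W=\rho\sum_{i,l}\frac{a_{il}}{1+a_{il}}.$$

Lemma 1 gives $\Phi(b)\le\rho\,\Phi(a)$, and the update chosen by the algorithm does at least as well. Initially every $a_{il}=1$, so $\Phi=2^n-1$. □

The boosting property of [13] now follows by substitution. We round the number of rounds down, so that nothing is lost in the constant.

**THEOREM 2** (Yan, Tešić and Smith [13, Theorem 3]). *Under the hypothesis of Theorem 1, let $S_0>0$ and $T=\dfrac{2N^4L^4}{\lambda^2S_0^2}$. Then $C^t\le S_0L$ for every $t\ge\lfloor T\rfloor$.*

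PROOF: Let $x=N/S_0$, so the target is $S_0L=n/x$. Theorem 1 gives $C^t\le n$, which settles the case $x\le1$. For $x>1$, since $t>T-1$ and $\lambda\le 1$,

$$\frac{\lambda^2t}{2L}\ \ge\ N^2L^3x^2-\frac12\ \ge\ nx-\frac12\ \ge\ (n-1)+(x-1)+\frac12 .$$

Hence, by Theorem 1,

$$C^t\ln2\ \le\ 2^{C^t}-1\ \le\ \frac{2^n-1}{e^{n-1}}\cdot\frac1{e^{x-1}}\cdot\frac1{\sqrt e}\ \le\ n\cdot\frac1x\cdot\ln2 .$$

The last step compares factor by factor, using $2^n-1\le n2^{n-1}$, $e^{x-1}\ge x$ and $e^{-1/2}<0.61<\ln2$. □

### 4.3 Computational Complexity

Theorem 1 also gives $C^t\ln2\le2^{NL}e^{-\lambda^2t/(2L)}$. Therefore the target $S_0L$ is met as soon as

$$t\ \ge\ \frac{2L}{\lambda^2}\Big(NL\ln2+\ln\frac1{S_0L\ln2}\Big).$$

This bound is linear in $N$ and logarithmic in $1/S_0$, whereas $T$ is quartic in $N$ and quadratic in $1/S_0$. A run of $t$ rounds trains $L+t$ base models, so the bound on the training cost improves accordingly.

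## 5. RELATED WORK AND DISCUSSIONS

The boosting property for losses other than the exponential loss was studied by Duffy and Helmbold [5] and Rosset [9]. Theorem 2 and the idea of comparing the shared update with a one-label update belong to [13]. The convexity bound in (2) is the standard one from the analysis of AdaBoost [6, 10].

The closest arguments are those of Collins, Schapire and Singer [3] and of Bradley and Schapire [2]. The former bound the change in logistic loss by the change in a weighted exponential sum, and the case $\rho=1$ of Lemma 1 is a consequence of their inequality. The latter deduce a decrease in loss proportional to the total weight, and use it to bound the classification error. One could reach Theorem 2 along this route as well. However, after these steps one still has to bound the total weight from below in terms of the loss, as in [4, Appendix C], and then handle a nonlinear recurrence for the loss. Our contribution is to apply the inequality to the rescaled vector $b/\rho$ instead of $b$. This yields the contraction at once and removes both remaining stages.

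Along another line, Telgarsky [11, 12] proved geometric convergence under weak learnability for a family of losses, by comparing each loss with its first two derivatives. For the logistic loss, the comparison constants in [11] are bounded only by quantities exponential in the sample size, and they enter the contraction factor. Axiotis and Sviridenko [1] analyze greedy coordinate descent for logistic regression through multiplicative smoothness and a stability property of the Hessian. In contrast, Lemma 1 uses no derivatives, and the contraction factor in Theorem 1 does not depend on $N$. Unlike the analysis of [11, 12], it is specific to the logistic loss.

The potential itself is not new. Up to sign and normalization, $\ln\Phi$ is the smoothed margin used by Lyu and Li [8] and by Ji and Telgarsky [7] to study gradient descent. The analysis in [7] relies on its convexity, on a smoothness constant that can be as large as the sample size, and on a lower bound for its gradient. That lower bound is an infinitesimal counterpart of the scaling step in Lemma 1. Working with the polynomial $\Phi$ directly makes these estimates unnecessary here.

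## 6. A SYNTHETIC EXAMPLE

Theorem 2, like the proof sketch in [13], concerns the minimization in step 2(a). The implementation in [13, Section 4.2] approximates this minimization by a single Newton step. For one label, with $u_i=y_ih(\mathbf{x}_i)$, that step is

$$\alpha=\frac{\sum_iw_iu_i}{\sum_iw_i(1-w_i)u_i^2}.\tag{3}$$

The next example shows that the theorem cannot be extended to this approximation without a safeguard. It is not needed for the proofs above.

**PROPOSITION 1.** *For $L=1$ and $N=12$, there is a sequence of base models satisfying (1) with $\lambda=1/8$ for which the update (3) keeps the loss above 1 forever.*

PROOF: Since $\sinh2<4$ and $\sinh2.2>4.4$, there is an $s\in(2,2.2)$ with $\sinh s=2s$. Let $c=1+\sqrt{1-s^2/5}$, so that $1<c<s$ and $2s^2+10c^2=20c$.

In the first round take $u=(-1,1,c/s,\dots,c/s)$. Its edge is $10c/(12s)>1/8$, and (3) gives $\alpha=20cs/(2s^2+10c^2)=s$. The margins $y_iF(\mathbf{x}_i)$ become $(-s,s,c,\dots,c)$.

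Next take $u=(1,-1,0,\dots,0)$. The total weight is below 6, so the edge exceeds $\tanh(s/2)/6>1/8$. Now (3) gives $\alpha=\sinh s=2s$, which swaps the first two margins. Alternating between $-u$ and $u$ repeats this swap forever, and the loss stays above $\log_2(1+e^s)>1$. □

The floor of $10^{-6}$ that [13] imposes on $w_i(1-w_i)$ is never active in this example. By the remark in Section 4.1, choosing the best among the Newton updates and the $L$ trial steps restores both theorems.

## 7. CONCLUSION

We proved the boosting property of MSSBoost from AdaBoost's one-step inequality and one application of AM–GM. The argument shows that the odds of a mistake contract by a fixed factor in every round. It recovers the bound of Yan, Tešić and Smith with the same constant. As a by-product, it gives a number of rounds that is linear in the sample size and logarithmic in the inverse target loss. Since the proof credits only one label per round, a natural next question is how much faster the odds contract when the labels are correlated.
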